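# The Cost of Limited Inventory in MinMax Regret Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

A firm prices a fixed inventory over $T$ periods. Demand is linear in price with a constant slope $b$, plus additive shocks that may take any values in $[-\Gamma,\Gamma]$. We ask how much of the firm's worst-case regret is caused by the inventory limit. We assume that nominal demand is at least $\Gamma$, and that the nominal shadow price is at least $5\Gamma/b$ away from both the salvage value and the overbooking fee. For a single product we solve the fully closed-loop MinMax Regret problem exactly, for every $T\ge2$. An explicit affine policy is optimal, and its regret is

$$\frac{\Gamma^2}{b}\Big(\frac T4+c_*T^{1/3}+\frac13\ln T+O(1)\Big),$$

where $c_*=1.2513\ldots$ comes from the first zero of the Bessel function $J_{-1/3}$. The linear term would be incurred without any inventory limit, so the limit costs order $T^{1/3}$. Under analogous assumptions, the same order holds in networks. For a single product with stationary nominal demand and a long enough horizon, an affine policy is also exactly optimal for the MaxMin Ratio. In contrast, single-product policies that depend only on time and the sum of past shocks have, for large $T$, more than four times the optimal regret.

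*Key words:* dynamic pricing; minmax regret; adjustable robust optimization; affine policies

## 1. Introduction

An airline or a seasonal retailer has two reasons to regret its prices. It sets each price before seeing that period's demand. It must also ration a fixed stock before knowing the demand of the whole season. When demand shocks are independent with mean zero, they tend to cancel, and the second source of regret is known to be small. When the firm knows only the range of the shocks, they can persist for the whole season or reverse just after the firm has reacted. One might then expect rationing to cost a fixed amount per period.

We show that it costs much less, and we compute how much. We work in the robust model of Lobel and Perakis (see also Cohen et al. 2018), where regret is measured against a firm that knows all shocks in advance and can change its price in every period. They point out that adjustable prices make the problem neither convex nor concave in the shocks. They therefore restrict the policy class and sample scenarios, and they leave open when affine policies reach the closed-loop optimum. To separate the two sources of regret we need that optimum, and we obtain an answer to their question along the way.

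### 1.1. Literature Review

In stochastic pricing with limited inventory, static prices lose $O(\sqrt T)$ relative to the fluid model (Gallego and van Ryzin 1994). Re-solving and linear price corrections lose $O(\ln T)$ (Jasin 2014), and Wang and Wang (2022) show that the logarithm is necessary against that benchmark. These results require shocks with conditional mean zero.

Distribution-free criteria have been studied for booking controls by Ball and Queyranne (2009) and Perakis and Roels (2010), and for pricing to customers with unknown valuations by Caldentey et al. (2017). The closest pricing work is Chen et al. (2017), who minimize maximum regret with limited inventory and interval demand over two periods. We know of no earlier exact solution or sharp growth rate for long horizons.

Affine policies were introduced to robust optimization by Ben-Tal et al. (2004). Bertsimas et al. (2010) prove their optimality for one-dimensional problems with linear control costs, and Iancu et al. (2013) give conditions based on supermodularity. Murthy and Padmanabhan (2026) obtain optimal affine policies in a distributionally robust setting with affine value functions. Our stage revenue is quadratic in the price and contains the product of price and shock. In regret-optimal control, Goel and Hassibi (2021) treat disturbances of bounded total energy. For bounds in each period, Didier et al. (2022) give a semidefinite approximation over linear controllers with a $2/\pi$ guarantee.

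Our method borrows from minimax square-loss prediction (Takimoto and Warmuth 2000, Koolen et al. 2014, Bartlett et al. 2015). There, a backward recursion yields a linear strategy that equalizes the extreme outcomes, and one must check that the opponent's implied probabilities lie in $[0,1]$. We follow that plan in a game with a second state variable and a nonsmooth terminal penalty. Nature's optimal strategy gradually reveals the final value of inventory, much as the informed player reveals the state in Aumann and Maschler (1995).

### 1.2. Contributions

All results use linear demand and Assumption 1 below.

For one product, we give the exact closed-loop MinMax Regret and an affine policy that attains it (Theorem 1). The policy keeps two state variables, and its coefficients take $O(T)$ operations to compute. We then determine the regret up to an additive constant (Theorem 2). With stationary nominal demand and a long enough horizon, the same construction solves the MaxMin Ratio problem (Theorem 3).

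For networks, we prove that the inventory limits cost $\Theta(T^{1/3})$, with explicit upper and lower constants (Theorem 4).

Finally, we show that the choice of state matters. The adjustable rule used in the experiments of Lobel and Perakis responds to the sum of past shocks. For one product and long horizons, every such rule, linear or not, loses a factor greater than four (Theorem 5).

Section 2 presents the model and its solution, Section 3 compares simpler policies, and Section 4 concludes. The proofs are in the appendices.

## 2. The Model

We begin with the numerical instance of Lobel and Perakis, extended to $T$ periods. Demand is $200-0.5p_t+\delta_t$ with $|\delta_t|\le15$. Capacity is $60T$, the salvage value is $10$, and the overbooking fee is $1000$. The nominal price is $280$ and the shadow price of capacity is $160$. If capacity could be traded freely at $160$, the best worst-case regret would be $112.5$ per period. With the limit in place, holding the price at $280$ has regret $12{,}600$ per period when all shocks are high. Theorem 2 shows that the optimal policy brings this back to $112.5$ per period in the long run.

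In general there are $n$ products and $m$ resources, with capacities $C$ and a nonnegative incidence matrix $M$ of full row rank. The horizon is $T\ge2$. Demand in period $t$ is

$$d_t=a_t-Bp_t+\delta_t,\qquad \delta_t\in\Delta=\prod_j[-\Gamma_j,\Gamma_j],$$

where $B=\operatorname{diag}(b_j)$ and $b_j,\Gamma_j>0$. With salvage values $g\ge0$ and overbooking fees $o$, revenue is

$$\Pi=\sum_tp_t'd_t-\max_{g\le\lambda\le o}\lambda'\Big(M\sum_td_t-C\Big).$$

A *policy* makes $p_t\ge0$ an arbitrary function of $\delta_1,\dots,\delta_{t-1}$. The hindsight revenue $\Pi^*(\delta)$ is the maximum of $\Pi$ over all nonnegative price sequences. The closed-loop MinMax Regret is

$$R_T=\inf_{\text{policies}}\ \sup_{\delta\in\Delta^T}\,(\Pi^*-\Pi).$$

Define the nominal prices $p_t^0=(B^{-1}a_t+M'\lambda^0)/2$ and demands $d^0_t=a_t-Bp^0_t$, where the shadow price $\lambda^0$ solves $M\sum_td_t^0=C$. Let $\Lambda=(MBM')^{-1}M$.

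**Assumption 1.** *For all $j$ and $t$, $d^0_{j,t}\ge\Gamma_j$. For every $\delta\in\Delta$, $g\le\lambda^0+5\Lambda\delta\le o$.*

The hindsight shadow price is $\lambda^0+\Lambda\bar\delta$, where $\bar\delta$ is the average shock. The assumption therefore says that capacity binds in every scenario, with some margin. The example satisfies it.

It is convenient to use the variables

$$x_t=B^{-1/2}\delta_t,\quad q_t=B^{1/2}(p_t-p_t^0),\quad S=\sum_tx_t,\quad w=\sum_t(x_t-q_t).$$

Let $P=B^{1/2}M'\Lambda B^{1/2}$, which is the orthogonal projection onto the range of $B^{1/2}M'$. Let $\phi(w)=\max_{g\le\lambda\le o}(\lambda-\lambda^0)'MB^{1/2}w$.

**Lemma 1.** *Under Assumption 1,*

$$\Pi^*-\Pi=\frac14\sum_t|x_t|^2-\frac{|PS|^2}{4T}+\sum_tq_t'(q_t-x_t)+\phi(w).\tag{1}$$

For a proof, see Appendix A. If resources could be traded freely at $\lambda^0$, the regret would instead be $\sum_t|q_t-x_t/2|^2$. Its minmax value is $TV/4$, where $V=\sum_j\Gamma_j^2/b_j$. We call $R_T-TV/4$ the *cost of limited inventory*.

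### 2.1. A single product

Let $n=m=M=1$. We measure demand in units of $\Gamma$, price in units of $\Gamma/b$, and revenue in units of $\Gamma^2/b$, so that $b=\Gamma=1$. Then

$$\phi(w)=\kappa w+K|w|,\qquad K=\frac{o-g}2,\qquad \kappa=\frac{o+g}2-\lambda^0,$$

and Assumption 1 gives $K-|\kappa|\ge5$.

The policy has two parameters, $\tau\ge T$ and $\sigma$. For the MinMax Regret they are $\tau=T$ and $\sigma=0$. Put

$$k=1/K,\quad c_0=2k+k^2(1-1/\tau),\quad L=\tau-k,\quad N_t=T-t+c_0+k.$$

Starting from $H_{T-1}=1+c_0$, compute for $t=T-1,\dots,0$

$$D_t=LH_t+N_t(N_t-H_t),\quad \xi_t=\frac{2L-N_t}{D_t},\quad\eta_t=\frac{2N_t-H_t}{D_t},\quad\omega_t=2\xi_t+\eta_t,\tag{2}$$

with $H_{t-1}=H_t+\omega_t/(1+\omega_t)$. Setting $\chi=k\kappa$ and $\tilde\chi=(3+k-k/\tau)\chi$, initialize

$$z_0=\frac{L\tilde\chi-N_0(\sigma-\chi)}{D_0},\qquad\nu_0=\frac{H_0(\sigma-\chi)+(N_0-H_0)\tilde\chi}{D_0}.\tag{3}$$

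In period $t$ the firm forms a forecast $\hat x_t$ and charges $p_t^0+q_t^*$, where

$$\hat x_t=\begin{cases}z_{t-1}/(1+\omega_t),&t<T,\\ k(z_{T-1}+\nu_{T-1})-\chi,&t=T,\end{cases}\qquad q_t^*=\frac{\hat x_t+z_{t-1}+\nu_{t-1}}2.\tag{4}$$

After observing $x_t$, for $t<T$, it updates

$$z_t=z_{t-1}+\xi_t(x_t-\hat x_t),\qquad\nu_t=\nu_{t-1}+\eta_t(x_t-\hat x_t).\tag{5}$$

This policy is affine in the past shocks.

**Theorem 1.** *For a single product under Assumption 1 and every $T\ge2$, policy (2)–(5) with $\tau=T$ and $\sigma=0$ is optimal among all policies. It satisfies $|q_t^*|\le3$, and*

$$R_T=\frac T4+\frac14\sum_{t=1}^{T-1}\omega_t+K-\frac1{4T}-\frac{\kappa Tz_0}4 .$$

For a proof, see Appendices B and C. As in the original model, demand is not truncated at zero. The bound on $q_t^*$ keeps it nonnegative whenever $d_t^0\ge4\Gamma$, as in the example.

The proof also identifies a worst-case distribution: nature draws $x_t=\pm1$ with conditional mean $\hat x_t$. Before the last period, this mean increases with every past shock, so the worst shocks come in runs. Under this distribution, $\nu_t$ is the conditional expectation of the season's average shock.

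Let $j_*=1.86635\ldots$ be the first positive zero of $J_{-1/3}$, and define

$$c_*=(3j_*/4)^{2/3}=1.2513\ldots,\qquad E_T=c_*T^{1/3}+\tfrac13\ln T.$$

**Theorem 2.** *For a single product under Assumption 1, $R_T=T/4+E_T+O(1)$, where the constant depends only on $K$.*

For a proof, see Appendix D. The constant includes the unavoidable mismatch in the last period, which can dominate over short horizons.

The exponent has a heuristic explanation. By keeping the firm unsure which way the last $\ell$ periods will run, nature gains about $\sqrt\ell$. Those runs make $S$ of order $\ell$, which costs nature about $\ell^2/T$ in (1). The two effects balance at $\ell=T^{2/3}$.

**Theorem 3.** *Consider a single product under Assumption 1, with $a_t$ constant. Suppose that $T\ge6$ and $R_T\le0.4T$, which holds for all $T$ above a threshold depending only on $K$. Let $r=\sup_{\rm policies}\inf_\delta\Pi/\Pi^*$ be the closed-loop MaxMin Ratio. Then policy (2)–(5) with $\tau=T/r$ and $\sigma=2\tau(1-r)C/T$ attains $r$.*

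For a proof, see Appendix C.

### 2.2. Networks

We return to the original units. Two quantities measure how the uncertainty set lies relative to the network:

$$\rho_-=\max\{\delta'B^{-1}\delta:\ \delta\in\Delta\cap\operatorname{range}(BM')\},\qquad\rho_+=\max_{\delta\in\Delta}\delta'M'\Lambda\delta .$$

They satisfy $0<\rho_-\le\rho_+$.

**Theorem 4.** *Under Assumption 1,*

$$\rho_-E_T-O(1)\ \le\ R_T-\frac{TV}4\ \le\ \rho_+E_T+O(1),$$

*with constants depending only on $M$, $B$, $\Gamma$ and $o-g$. An affine policy achieves the upper bound.*

For a proof, see Appendix E. If there is one resource and $\Gamma_j$ is proportional to $b_jM_{1j}$, then $\rho_-=\rho_+$, and the affine policy is within a constant of optimal. For two flight legs and three itineraries with equal slopes and ranges, $\rho_-=2\Gamma^2/b$ and $\rho_+=8\Gamma^2/(3b)$.

## 3. Comparison with Simpler Policies

We use the units of Section 2.1. The rule in the experiments of Lobel and Perakis is $p_t=u_t+v_t\sum_{s<t}\delta_s$. With two periods it includes every affine policy. With many periods it discards the order of the shocks. We also consider a linear correction rule in the style of Jasin (2014), which spreads each shock evenly over the remaining periods.

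**Theorem 5.** *Consider a single product under Assumption 1.*

*(a) Every policy of the form $p_t=f_t(\delta_1+\dots+\delta_{t-1})$, with arbitrary functions $f_t$, has worst-case regret at least $\frac{113}{108}T-O(1)$.*

*(b) The untruncated rule $q_t=\sum_{s<t}x_s/(T-s)$ has expected regret $T/4+\ln T+O(1)$ under independent fair signs. Its worst-case regret is at least $T-\ln T-O(1)$.*

For a proof, see Appendix F. Since $R_T\sim T/4$, part (a) shows that no number of samples can make these rules near-optimal over long horizons. Part (b) shows that a rule can do well under independent shocks and still lose a factor of four in the worst case.

## 4. Conclusions

With linear demand and capacity that binds with a margin, an inventory limit adds only order $T^{1/3}$ to the worst-case regret. For one product, affine policies are exactly optimal for the MinMax Regret, and also for the MaxMin Ratio under the conditions of Theorem 3.

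We have not optimized the factor 5 in Assumption 1, and we do not treat nonlinear demand or the MaxMin objective. The sharp constant for networks with $\rho_-<\rho_+$ remains open.

## References

Aumann, R. J., M. Maschler. 1995. *Repeated Games with Incomplete Information*. MIT Press.

Ball, M. O., M. Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Operations Research* **57**(4).

Bartlett, P. L., W. M. Koolen, A. Malek, E. Takimoto, M. K. Warmuth. 2015. Minimax fixed-design linear regression. *COLT*.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2).

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* **35**(2).

Caldentey, R., Y. Liu, I. Lobel. 2017. Intertemporal pricing under minimax regret. *Operations Research* **65**(1).

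Chen, Z.-L., N. G. Hall, H. Kellerer. 2017. Dynamic pricing to minimize maximum regret. *Production and Operations Management* **26**(1).

Cohen, M. C., R. Lobel, G. Perakis. 2018. Dynamic pricing through data sampling. *Production and Operations Management* **27**(6).

Didier, A., J. Sieber, M. N. Zeilinger. 2022. A system level approach to regret optimal control. arXiv:2202.13763.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* **40**(8).

Goel, G., B. Hassibi. 2021. Regret-optimal estimation and control. arXiv:2106.12097.

Iancu, D. A., M. Sharma, M. Sviridenko. 2013. Supermodularity and affine policies in dynamic robust optimization. *Operations Research* **61**(4).

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* **62**(5).

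Koolen, W. M., A. Malek, P. L. Bartlett. 2014. Efficient minimax strategies for square loss games. *NIPS*.

Lobel, R., G. Perakis. Dynamic pricing through sampling based optimization. Working paper, MIT.

Murthy, K., D. Padmanabhan. 2026. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120.

Perakis, G., G. Roels. 2010. Robust controls for network revenue management. *Manufacturing & Service Operations Management* **12**(1).

Takimoto, E., M. K. Warmuth. 2000. The minimax strategy for Gaussian density estimation. *COLT*.

Wang, Y., H. Wang. 2022. Constant regret re-solving heuristics for price-based revenue management. *Operations Research* **70**(6).

## Appendix A: Proof of Lemma 1

We have $p_t^0=B^{-1}d_t^0+M'\lambda^0$ and $d_t=d_t^0+B^{1/2}(x_t-q_t)$. Writing $\Pi^0=\sum_t(p^0_t)'d_t^0$ and expanding,

$$\Pi=\Pi^0+\sum_t(d_t^0)'B^{-1}\delta_t-\sum_tq_t'(q_t-x_t)-\phi(w).\tag{A.1}$$

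Let $\nu=PS/T=B^{1/2}M'\Lambda\bar\delta$. By Assumption 1, $\phi(w)\ge\nu'w$. Minimizing over each $q_t$ then gives

$$\sum_tq_t'(q_t-x_t)+\phi(w)\ge\sum_t\Big(\nu'x_t-\frac{|x_t+\nu|^2}4\Big)=-\frac14\sum_t|x_t|^2+\frac{|PS|^2}{4T}.$$

Equality holds at $q_t=(x_t+\nu)/2$, because then $Pw=0$. The corresponding prices are $B^{-1}(d_t^0+\delta_t/2)+M'(\lambda^0+\Lambda\bar\delta/2)$, which are nonnegative. This determines $\Pi^*$ and proves (1). $\square$

## Appendix B: An auxiliary game

Fix $\tau\ge T\ge2$, $\sigma\in\mathbb R$ and $K-|\kappa|\ge5$. For $q,x\in\mathbb R^T$ define

$$F(q,x)=\sum_tq_t(q_t-x_t)-\frac{(\sigma+S)^2}{4\tau}+\kappa w+K|w|-\frac T{4\tau}\sum_t(1-x_t^2).$$

Put $\theta_t=\omega_t/4$ for $t<T$ and $\theta_T=K-1/(4\tau)$. Define the quadratic function

$$J(q,x)=\sum_tq_t(q_t-x_t)-\frac{(\sigma+S)^2}{4\tau}+(\kappa+Kx_T)w+\sum_t\theta_t(1-x_t^2).$$

**Proposition B.1.** *Along policy (2)–(5), $J(q^*,x)$ equals a constant $J^*$ for all $x\in\mathbb R^T$. Suppose in addition that*

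$$|z_0|\le\min\{3,1+\omega_1\},\qquad|\sigma|+T\le1.1\tau.\tag{B.1}$$

*(a) For $x\in[-1,1]^T$, the policy satisfies $|\hat x_t|\le1$, $|q_t^*|\le3$, $|w|\le2$ and $F(q^*,x)\le J^*$.*

*(b) If each $x_t=\pm1$ has conditional mean $\hat x_t$, then every real-valued policy $q$, even a randomized one, has $\mathbb EF(q,x)\ge\mathbb EJ(q,x)\ge J^*$.*

*Proof. Step 1: the coefficients.* Since $k\le1/5$, we have $c_0+2k\le21/25$. Hence $N_t<L$ for $t\ge1$, and $N_0<L+1$. Backward induction shows that all quantities in (2) are positive and that

$$N_t-H_t=k+\sum_{t<s<T}\frac1{1+\omega_s}.\tag{B.2}$$

In particular $1<H_t<N_t$ and $D_t>LH_t$. Since $\omega_t=(4L-H_t)/D_t$, it follows that $\omega_t\le4/H_t\le4$. Moreover,

$$D_{t-1}-D_t=2N_t+1-H_t+(L-N_{t-1})(H_{t-1}-H_t)>0,$$

because the last term exceeds $-1$. Therefore

$$\omega_0<\omega_1<\dots<\omega_{T-1}.\tag{B.3}$$

We also record that $D_0\ge N_0\min\{L,N_0\}\ge N_0(T-k)$.

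*Step 2: $J$ is constant.* Write $\mu_t=z_t+\nu_t$. For $0\le t<T$, define a forecast $X^t\in\mathbb R^{2T}$ of the whole path $(q^*,x)$. Its coordinates up to time $t$ are the realized ones. Its later coordinates are

$$x_s=\frac{z_t}{1+\omega_s}\ \ (t<s<T),\qquad x_T=k\mu_t-\chi,\qquad q_s=\frac{x_s+\mu_t}2\ \ (s>t).$$

Let $X^T$ be the realized path. By (4), the time-$t$ coordinates of $X^{t-1}$ are $(q_t^*,\hat x_t)$. By (5), $X^t-X^{t-1}$ is $e_t=x_t-\hat x_t$ times a fixed vector.

We claim that at $X^t$, for $t<T$,

$$\sigma+S=\tau\nu_t,\qquad2w=(4+k-k/\tau)x_T-kz_t.\tag{B.4}$$

By (B.2), the future $x$-coordinates of $X^t$ sum to $(N_t-H_t)z_t+k\nu_t-\chi$. Also $(4+k-k/\tau)k=c_0+2k$. At $t=0$, the two identities thus reduce to

$$L\nu_0-(N_0-H_0)z_0=\sigma-\chi,\qquad H_0z_0+N_0\nu_0=\tilde\chi,$$

which (3) solves. Comparing coefficients of $e_t$, they are preserved from $t-1$ to $t$ if

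$$L\eta_t-(N_t-H_t)\xi_t=1,\qquad H_t\xi_t+N_t\eta_t=2,$$

which (2) solves. This proves the claim.

With $\mu=\kappa+Kx_T$ and $\nu=(\sigma+S)/\tau$, the derivatives of $J$ are

$$\partial_{q_s}J=2q_s-x_s-\mu,\qquad\partial_{x_s}J=\mu-\frac\nu2-q_s-2\theta_sx_s+Kw\mathbf 1_{s=T}.$$

At $X^t$ with $t<T$, we have $\mu=\mu_t$ and $\nu=\nu_t$. The definition of $X^t$ and (B.4) show that both derivatives vanish for every $s>t$.

The derivative $\partial_{x_t}J$ also vanishes at $X^t$, for $1\le t\le T$. It vanishes at $X^{t-1}$. For $t<T$ it then changes by $e_t(\xi_t+\eta_t/2-\omega_t/2)=0$. For $t=T$ it does not change, since $\partial_{x_T}^2J=0$.

On the segment from $X^{t-1}$ to $X^t$, only $x_t$ and the coordinates after time $t$ move. Their derivatives are affine and vanish at both ends. Hence $J(X^t)=J(X^{t-1})$, and so $J(q^*,x)=J(X^0)=:J^*$.

*Step 3: bounds.* Let $x\in[-1,1]^T$. The update of $z_t$ is a convex combination,

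$$z_t=(1-\alpha_t)z_{t-1}+\alpha_t(1+\omega_t)x_t,\qquad0<\alpha_t=\frac{\xi_t}{1+\omega_t}\le\frac25,$$

because $\xi_t\le\omega_t/2$ and $\omega_t\le4$. By (B.1), (B.3) and induction, $|z_t|\le1+\omega_s$ whenever $t<s<T$. So all coordinates $x_s$ of $X^t$ with $s<T$ lie in $[-1,1]$.

If $\omega_t>2$, then (B.3) gives $H_t\ge1+\frac23(T-1-t)$. Since $\omega_t\le4/H_t$, we get $\omega_t\le2$ for $t\le T-3$, and $\omega_{T-2}\le2.4$. Starting from $|z_0|\le3$, the convex combination yields

- $|z_t|\le3$ for $t\le T-3$;
- $|z_{T-2}|\le3.16$;
- $|z_{T-1}|\le3.16+0.4\,(5-3.16)<3.9$.

The first identity in (B.4) says that at $X^t$

$$\kappa+(K-1/\tau)x_T=z_t+\Big(\sigma+\sum_{s<T}x_s\Big)\Big/\tau .$$

The right side has absolute value at most $5-1/\tau$. Since $K-|\kappa|\ge5$, this forces $|x_T|\le1$ at $X^t$. Thus $|\hat x_t|\le1$ for all $t$. Moreover $|\nu_t|\le1.1$ and $|\mu_t|\le5$, so $|q_t^*|\le3$.

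On the realized path, let $\bar w=w-x_T$. The equation $\partial_{x_T}J=0$ reads

$$\kappa+K\bar w=q_T^*+\frac{\sigma+S-x_T}{2\tau}.$$

The right side has absolute value at most $3.55$. Hence $|\bar w|\le1$ and $|w|\le2$.

*Step 4: the upper bound.* Since $|x_T|,|\bar w|\le1$, we have $|w|\le1+x_T\bar w=x_Tw+1-x_T^2$. Consequently

$$F(q^*,x)\le J^*-\sum_{t<T}\Big(\theta_t+\frac T{4\tau}\Big)(1-x_t^2)-\frac{T-1}{4\tau}(1-x_T^2)\le J^*.$$

*Step 5: the lower bound.* The distribution in (b) exists because $|\hat x_t|\le1$. Under it, $X^t$ is a martingale. Therefore

$$\mathbb E[\partial_{q_t}J(X^T)\mid x_1,\dots,x_{t-1}]=\partial_{q_t}J(X^{t-1})=0.$$

For any deterministic policy $q$,

$$J(q,x)=J^*+\sum_t\partial_{q_t}J(X^T)(q_t-q_t^*)+\sum_t(q_t-q_t^*)^2 .$$

The middle sum has mean zero, so $\mathbb EJ\ge J^*$. On $\{\pm1\}^T$ we have $F\ge J$, because $|w|\ge x_Tw$. For a randomized policy, condition on its private randomness. $\square$

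## Appendix C: Proofs of Theorems 1 and 3

In both theorems, $|q_t^*|\le3$ gives $p_t\ge\lambda^0+d^0_t-3>0$, so the policy is admissible once (B.1) is checked. We use $|\chi|<1$ and $|\tilde\chi|<3.2$.

*Proof of Theorem 1.* With $\tau=T$ and $\sigma=0$, the regret (1) equals $F+T/4$. Here $1.8\le L\le N_0$, $N_0\ge2$ and $D_0\ge LN_0$. Thus

$$|z_0|\le\frac{3.2L+N_0}{D_0}\le\frac{3.2}{N_0}+\frac1L<3.\tag{C.1}$$

Next, $N_0+H_0-D_0\le0.2N_0\le0.8L$. This gives $3.2L+N_0\le D_0+4L-H_0$, so $|z_0|\le1+\omega_0<1+\omega_1$. Hence (B.1) holds, and Proposition B.1 shows that the policy is optimal with $R_T=T/4+J^*$.

The point $X^0$ is stationary for the quadratic $J$. The constant term of $J$ is $\sum_t\theta_t$ and its linear part is $\kappa w$. Hence $J^*=\sum_t\theta_t+\kappa w(X^0)/2$. Finally, $2w(X^0)=S(X^0)-T\mu_0=-Tz_0$ by (B.4). $\square$

*Proof of Theorem 3.* Let $d=C/T\ge1$, so that $p^0=\lambda^0+d\ge5+d$. By Appendix A,

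$$\Pi^*=Tp^0d+dS+\frac14\sum_tx_t^2-\frac{S^2}{4T}\ge Td(d+4).$$

The policy of Theorem 1 therefore shows that $0\le1-r\le0.4/(d(d+4))$. In particular $r\ge0.92$ and $(1-r)d\le0.08$. By (A.1), $r\Pi^*-\Pi$ equals $F$ plus a constant, for the stated $\tau$ and $\sigma$.

We check (B.1). Since $4(2d-1)\le d(d+4)$,

$$(\sigma+T)/\tau=1+(1-r)(2d-1)\le1.1 .$$

Also $L\le T/0.92$, $N_0\ge T$ and $\sigma\le0.174T$. For $T\ge6$ this gives

$$|z_0|\le\frac{3.2L+N_0(1+\sigma)}{N_0(T-k)}\le\frac{4.48+0.174T}{T-0.2}<1.$$

So the affine policy minimizes $\sup_\delta(r\Pi^*-\Pi)$ over all policies. By the definition of $r$ and the boundedness of $\Pi^*$, this minimum is at most zero. $\square$

## Appendix D: Proof of Theorem 2

By (C.1), $Tz_0$ is bounded. It therefore suffices to show, for $\tau=T$ and large $T$, that

$$\sum_{t=1}^{T-1}\omega_t=4E_T+O(1).\tag{D.1}$$

Let $y_t=N_t-H_t/2$ and $h_t=H_{t-1}-H_t$. Completing a square in $D_t$ gives

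$$\frac1{\omega_t}=\frac{H_t}4+\frac{y_t^2}{4L-H_t}.\tag{D.2}$$

As $t$ decreases by one, both $H_t$ and $y_t$ increase by at most one. Also $0<y_{T-1}<1$ and $T/2\le y_0\le T$.

Interpolate the points $(H_t,y_t)$ linearly to obtain a function $y(H)$. On $[H_t,H_{t-1}]$ its slope is $1/h_t-1/2=1/2+1/\omega_t$. On this interval $H\le H_t+1$ and $y^2\le y_t^2+2T$. With $\tilde T=L-H_0/4$, equation (D.2) then gives

$$\frac{H-1}4+\frac{y^2}{4T}\le y'(H)\le\frac{H+2}4+\frac{y^2}{4\tilde T}.$$

Let $Y_\ell$ solve $Y'(u)=u/4+Y^2/(4\ell)$ with $Y(0)=0$. Then $Y_\ell(u)=\ell^{2/3}Y_1(u\ell^{-1/3})$. The substitution $Y_1=-4v'/v$ gives $v''+uv/16=0$ with $v'(0)=0$, so $v$ is proportional to $\sqrt u\,J_{-1/3}(u^{3/2}/6)$. Hence $Y_\ell$ blows up at

$$u=(6j_*)^{2/3}\ell^{1/3}=4c_*\ell^{1/3}.$$

Comparison with the lower slope gives $y(H)\ge Y_T(H-H_{T-1})$. Since $y$ is finite, $H_0\le4c_*T^{1/3}+2$. In particular $\tilde T=T-O(T^{1/3})$.

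Since $Y_{\tilde T}(3)\ge9/8>y_{T-1}$, comparison with the upper slope gives $y(H)\le Y_{\tilde T}(H+2)$ until the right side blows up. If it is still finite at $H_0$, it is at least $T/2$ there. The inequality $(1/Y)'\le-1/(4\tilde T)$ then forces a blow-up within distance $8$. In either case $H_0\ge4c_*\tilde T^{1/3}-10$. We conclude that

$$H_0=4c_*T^{1/3}+O(1).$$

Since $\omega_t=h_t(1+\omega_t)$, we have $\sum_t\omega_t=H_0-H_{T-1}+\sum_t\omega_th_t$. It remains to estimate the last sum. By (D.2),

$$0\le\frac4{H_t}-\omega_t\le\min\Big\{\frac4{H_t},\frac{4y_t^2}{\tilde TH_t^2}\Big\}.$$

If $H_t\ge T^{1/3}$, the first bound is $O(T^{-1/3})$. Otherwise $y_t\le Y_{\tilde T}(H_t+2)=O(H_t^2)$, because $Y_1(u)=O(u^2)$ on $[0,2]$, and the second bound is $O(T^{-1/3})$. As $\sum_th_t=O(T^{1/3})$, we obtain $\sum_t\omega_th_t=4\sum_th_t/H_t+O(1)$.

Finally,

$$0\le\frac{h_t}{H_t}-\ln\frac{H_{t-1}}{H_t}\le\frac1{H_t}-\frac1{H_{t-1}}.$$

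Summing gives $4\sum_th_t/H_t=4\ln H_0+O(1)=\frac43\ln T+O(1)$. This proves (D.1). $\square$

## Appendix E: Proof of Theorem 4

Use the game of Appendix B with $\tau=T$, $K=5$ and $\sigma=\kappa=0$. Then $X^0=0$, condition (B.1) holds, and $J^*=\sum_t\theta_t=E_T+O(1)$ by (D.1).

The policy is linear, $q^*_t=\sum_{s<t}A_{ts}x_s$. By Proposition B.1(a), $\sum_s|A_{ts}|\le3$, and $w$ is a linear form in $x$ whose coefficients have absolute sum at most $2$. The constancy of $J$ says that, for all real $x$,

$$\sum_tq_t^*(q_t^*-x_t)-\frac{S^2}{4T}=\sum_t\theta_tx_t^2-5x_Tw.\tag{E.1}$$

*Upper bound.* In the network, take $q_t=\sum_sA_{ts}Px_s$. The prices are

$$p_t=B^{-1}d_t^0+M'\Big(\lambda^0+\Lambda\sum_sA_{ts}\delta_s\Big),$$

which are nonnegative by Assumption 1. Apply (E.1) to each coordinate in an orthonormal basis of the range of $P$. By (1), the regret equals

$$\frac14\sum_t|x_t|^2+\sum_t\theta_t|Px_t|^2-5x_T'Pw+\phi(w).$$

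We have $|x_t|^2\le V$, $|Px_t|^2\le\rho_+$ and $|Pw|\le2\sqrt{\rho_+}$. Since $\phi(w)=\phi(Pw)$, the last two terms are $O(1)$.

*Lower bound.* Let $\delta^*$ attain $\rho_-$, and put $v=B^{-1/2}\delta^*$. Then $v=Pv=B^{1/2}M'\Lambda\delta^*$ and $|v|^2=\rho_-$.

Draw signs $\varepsilon_1,\dots,\varepsilon_T$ from the distribution in Proposition B.1(b). For each $t$, use $\varepsilon_t$ and fresh randomness to draw a corner $\delta_t$ of $\Delta$ with mean $\varepsilon_t\delta^*$. Then $|x_t|^2=V$, and Assumption 1 gives $\phi(w)\ge5\varepsilon_Tv'w$. Substitute both facts into (1).

The noise $x_t-\varepsilon_tv$ has mean zero given all signs and all earlier noise, and its second moment is at most $V$. Replacing $x_t$ by $\varepsilon_tv$ in the remaining terms therefore changes only the expectation of $|PS|^2/(4T)$, and by at most $V/4$.

After this replacement, the component of $q_t$ orthogonal to $v$ contributes a nonnegative square. Write the other component as $\tilde q_tv$. Then $\tilde q$ is a randomized scalar policy against $\varepsilon$, and it contributes $\rho_-J(\tilde q,\varepsilon)$. By Proposition B.1(b), the expected regret is at least $TV/4+\rho_-J^*-V/4$. $\square$

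## Appendix F: Proof of Theorem 5

(a) Let $T_2=\lfloor T/3\rfloor$ and $T_1=T-T_2$. Draw $U$ uniformly from $[-1,1]$. Given $U$, let the first $T_1$ shocks be independent signs with mean $U$. Their sum is then uniform on $\{-T_1,-T_1+2,\dots,T_1\}$. Let the remaining shocks all equal an independent fair sign $\varepsilon$.

Since $\phi(w)\ge5\varepsilon w$, the regret is at least

$$\frac T4-\frac{S^2}{4T}+\sum_t\big[q_t(q_t-x_t)+5\varepsilon(x_t-q_t)\big].$$

For $t\le T_1$, the bracket has mean $\mathbb E[q_t^2-q_tU]\ge-\mathbb EU^2/4=-1/12$.

For $t=T_1+i+1$, the bracket equals $q_t^2-6\varepsilon q_t+5$. The sum of past shocks is uniform on one of two grids, according to the value of $\varepsilon$. These grids share $T_1+1-i$ of their $T_1+1$ points. So the conditional mean of $\varepsilon$ given this sum is zero, except with probability $i/(T_1+1)$. The bracket therefore has mean at least $5-9i/(T_1+1)$.

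Finally, $\mathbb ES^2=T_1(T_1+2)/3+T_2^2$. Adding the terms, the expected regret is at least

$$T\Big(\frac14-\frac7{108}-\frac1{18}+\frac53-\frac34\Big)-O(1)=\frac{113}{108}T-O(1).$$

(b) This rule gives $w=x_T$. Under independent fair signs, $\mathbb E\sum_tq_t^2=\sum_{i<T}1/i$ and $\mathbb Eq_tx_t=0$, so (1) gives the expected regret. When all $x_t=1$, we have $\sum_tq_t=T-1$ and

$$\sum_tq_t^2=\sum_{i,j<T}\frac1{\max\{i,j\}}=2(T-1)-\sum_{i<T}\frac1i .$$

By (1), the regret in this scenario is $T-1-\sum_{i<T}1/i+\phi(1)$. $\square$
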